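# The Threshold for Perfect Dimensionality Recovery in Probabilistic PCA with Missing Entries and Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic PCA is routinely applied to incomplete data, and variational Bayes is often trusted to choose its dimensionality. We determine how strong the components must be before any method can choose it correctly. We treat the Gaussian model with uniformly random principal axes, a bounded spectrum, unknown noise variance, and entries observed independently with a known probability $p$. The number of samples $M$ is at most polynomial in the number of variables $L$, the ratio $M/L$ exceeds every power of $\log L$, and the true dimensionality is any fraction $\xi<1$ of $L$. In this setting we find an explicit sharp threshold. Above it, a tuning-free polynomial-time estimator is exactly right with probability tending to one. Below it, every estimator errs by a power of $L$ in the worst case, even if the noise variance is known. Missing entries destroy the rotational invariance of the likelihood, so our lower bound cannot use sample eigenvalues. It is based instead on Newton interpolation of likelihood derivatives along cycles.

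## 1 Introduction

Automatic dimensionality selection is a main attraction of the variational Bayesian (VB) treatment of probabilistic PCA [24]. Nakajima, Tomioka, Sugiyama and Babacan [19, 20] gave a sufficient condition for VB-PCA to recover the true dimensionality of a fully observed matrix with unknown noise variance. They kept the relative dimensionality $\xi$ positive in their condition, so that it would describe problems with many components. They also noted that VB discards signals which a better rule would keep. This raises the question of what the best rule can achieve when $\xi>0$. The question is most pressing for incomplete data, a principal application of VB-PCA [12], to which their analytic solution does not apply.

For complete data and boundedly many components, an eigenvalue separates from the noise at a known strength [2]. Weaker components cannot be detected consistently [21], and rank detection rates are known up to constants for sparse models [7]. For proportionally many components, it is known when the sample spectrum splits [1, 10], and optimal tests have been found within the class of linear spectral statistics [8]. With missing entries, the zero-filled covariance matrix has been analyzed [14, 18], and phase transitions have been computed at bounded rank [9, 13]. To our knowledge, no published result gives the limit of all methods for incomplete data at proportional rank.

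In this paper, we find this limit for Gaussian data with uniformly random principal axes, a bounded spectrum, a fixed observation rate $p$, and many more samples than variables (Section 2 gives the precise assumptions). Measure the variance of each component in units of the noise variance. Let $\mu$ be the limiting distribution of these $L$ variances, zeros included, and let $s=\mu((0,\infty))$ be the fraction that stay of order one. We prove that the critical variance of the weakest component is

$$
\Delta\,\big((1-\xi)^{1/3}+(\xi-s)^{1/3}\big)^{3/2}\sqrt{L/M},
\qquad\text{where}\qquad
\int\frac{t+1}{t+\Delta}\,d\mu(t)=p .
$$

The formula has two notable consequences. First, perfect recovery is possible even when $p<\xi$, that is, when each sample shows fewer entries than there are components. Second, strong components make weak ones harder to count whenever $p<1$. The worst case over $\mu$ has a finite threshold exactly when $p>\xi$.

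The main step is the lower bound. We show that, below the threshold, the probability of any event responds to changes of the weak variances almost as a sum of one analytic function of them would. A new component can therefore be concealed by slightly adjusting others.

## 2 Formulation

This section describes the model and the limit in which we study it.

### 2.1 Probabilistic PCA with Missing Entries

Let
$$V=BA^\top+\mathcal E\in\mathbb R^{L\times M},$$
where $B\in\mathbb R^{L\times H^*}$ has rank $H^*$. The entries of $A$ and $\mathcal E$ are independent centered Gaussians with variances $1$ and $\sigma^2$. Given $B$, the columns of $V$ are independent with covariance
$$
C=BB^\top+\sigma^2I=\sigma^2O(I+T)O^\top,\qquad T=\operatorname{diag}(t_1,\dots,t_L).
$$
Exactly $H^*$ of the $t_l$ are positive. We take $O$ to be Haar distributed on the orthogonal group, as it is under the Gaussian prior of VB-PCA. The spectrum $T$ is deterministic and unknown.

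Each entry is observed independently with a known, fixed probability $p\in(0,1]$. The data are the pairs $(\Omega_m,\boldsymbol x_m)$, where $\Omega_m$ is the set of observed positions in column $m$, and $\boldsymbol x_m$ is that column with zeros in the other positions.

### 2.2 Large-Scale Limit

Put $\alpha=L/M$. We let $L\to\infty$ with
$$
\log M=O(\log L),\qquad \alpha\log^aL\to0\quad\text{for every }a. \tag{1}
$$
Fix a compactly supported probability measure $\mu$ on $[0,\infty)$, put $s=\mu((0,\infty))$, and fix $\xi\in[s,1)$ and $y>0$. The class $\mathcal T(\mu,\xi,y)$ consists of the sequences of spectra such that

- the $t_l$ are uniformly bounded, and their empirical distribution converges weakly to $\mu$;
- $H^*/L\to\xi$;
- every positive $t_l$ is at least $y\sqrt\alpha$.

Let $\Delta\ge1$ be the unique solution of the first equation below, and define $y^*$ by the second:
$$
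\int\frac{t+1}{t+\Delta}\,d\mu(t)=p,\qquad
y^*=\Delta\big(\rho_0^{1/3}+\rho_1^{1/3}\big)^{3/2}, \tag{2}
$$
where $\rho_0=1-\xi$ and $\rho_1=\xi-s$. Elementary minimization gives
$$
\inf_{0<w<y}\Delta^2\Big(\frac{\rho_0}{w^2}+\frac{\rho_1}{(y-w)^2}\Big)=\Big(\frac{y^*}{y}\Big)^2. \tag{3}
$$

Our estimator of $H^*$ is scale invariant, so we set $\sigma^2=1$ in the analysis. We write $\|\cdot\|$ for the operator norm and $\lesssim$ for inequality up to a factor independent of $L$. The symbol $\varepsilon$ denotes a deterministic sequence that decays faster than every power of $1/\log L$, and it may change from line to line. "With overwhelming probability" (w.o.p.) means with probability $1-O(L^{-a})$ for every $a$.

## 3 A Closed-Form Estimator

In this section, we show that missing entries can be converted into white noise, and we build an estimator on this fact.

### 3.1 Effective Noise Variance

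Let $K=K(C,\Omega)$ be the inverse of the principal submatrix $C_\Omega$, padded with zeros to size $L\times L$. Then $0\preceq K\preceq I$ and $KCK=K$. Averaging over $\Omega$, define
$$
\bar K=\mathbb E K,\qquad \mathcal R(W)=\mathbb E[(K-\bar K)W(K-\bar K)] .
$$
Let $\delta(C)\ge0$ solve $\operatorname{tr}C(C+\delta I)^{-1}=pL$, and put
$$
G=C+\delta(C)I,\qquad \Delta_L=1+\delta(C).
$$
By (2), $\Delta_L\to\Delta$. Part (a) below is a version of the sketched pseudoinverse equivalence [16]. We prove it because we need a rate.

**Lemma 1** *Let the $t_l$ be uniformly bounded.*

*(a) W.o.p. over $O$, we have $\|\bar K-G^{-1}\|\le L^{-1/4}$. We call such $O$ good.*

*(b) For every $O$,*
$$
\operatorname{Var}\operatorname{tr}(WK)\lesssim\|W\|_{\rm Fro}^2,\qquad
\|\mathcal R(\boldsymbol x\boldsymbol x^\top)\|\lesssim\mathbb E_\Omega\|K\boldsymbol x\|_\infty^2,\qquad
\|\mathcal R\|_{\rm HS}^2\lesssim L,
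$$
*where the last norm is the Hilbert–Schmidt norm of $\mathcal R$ as an operator on matrices.*

**(Proof)** The case $p=1$ is trivial, so let $p<1$. Let $\omega_l$ be the indicator of $l\in\Omega$, and put
$$
K^{(l)}=K(C,\Omega\setminus\{l\}),\qquad \boldsymbol u_l=\boldsymbol e_l-K^{(l)}C\boldsymbol e_l,\qquad d_l=\boldsymbol e_l^\top C\boldsymbol u_l\in[1,\|C\|].
$$
These do not depend on $\omega_l$. Block inversion gives
$$
K=K^{(l)}+\omega_l\frac{\boldsymbol u_l\boldsymbol u_l^\top}{d_l},\qquad
K\boldsymbol e_l=\omega_l\frac{\boldsymbol u_l}{d_l},\qquad
(I-KC)\boldsymbol e_l=(1-\omega_l)\boldsymbol u_l. \tag{4}
$$
Hence $I-\bar KC=\frac{1-p}{p}\mathbb E[K\operatorname{diag}(d_1,\dots,d_L)]$.

For fixed $\Omega$, the quantity $d_l$ is an $O(1)$-Lipschitz function of $O$. It is unchanged by sign changes of the columns of $O$, so concentration on $SO(L)$ applies. Its Haar mean $d(n)$ depends only on $n=|\Omega\setminus\{l\}|$.

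Adding an index $j$ to $\Omega$ lowers $d_l$ by $(\boldsymbol u_j^\top C\boldsymbol e_l)^2/d_j$ for each other unobserved $l$. These decrements sum to $O(1)$. By exchangeability,
$$0\le d(n)-d(n+1)\lesssim1/(L-n-1).$$
Combining this with binomial concentration of $|\Omega|$, we get $\max_l|d_l-d(\lfloor pL\rfloor)|\le L^{-1/3}$ w.o.p. over $(O,\Omega)$. Thus, w.o.p. over $O$,
$$
\|I-\bar K(C+\delta'I)\|\lesssim L^{-1/3},\qquad \delta'=\tfrac{1-p}{p}\,d(\lfloor pL\rfloor).
$$
Since $\operatorname{tr}\bar KC=pL$, it follows that $|\delta'-\delta(C)|\lesssim L^{-1/3}$. This proves (a).

The Efron–Stein inequality and (4) give
$$
\operatorname{Var}\operatorname{tr}(WK)\le(1-p)\,\mathbb E\sum_l d_l^2\,(KWK)_{ll}^2 .
$$
This implies the first bound in (b). Taking $W=\boldsymbol x\boldsymbol z^\top$ with $\|\boldsymbol z\|=1$ gives the second, because $\boldsymbol z^\top\mathcal R(\boldsymbol x\boldsymbol x^\top)\boldsymbol z=\operatorname{Var}(\boldsymbol z^\top K\boldsymbol x)$. Finally, if $K'$ is an independent copy of $K$, then $\|\mathcal R\|_{\rm HS}^2=\mathbb E[\{\operatorname{tr}(K-\bar K)(K'-\bar K)\}^2]$. This is $O(L)$ by the first bound. ∎

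### 3.2 The Estimator

Let $M_0=\lceil M/\log L\rceil$ and $M_1=M-M_0$. From the first $M_0$ columns, form the usual unbiased estimator [18]:
$$
C_0=\frac1{p^2M_0}\sum_{m\le M_0}\big(\boldsymbol x_m\boldsymbol x_m^\top-(1-p)\operatorname{diag}(\boldsymbol x_m\boldsymbol x_m^\top)\big).
$$
If $C_0$ is not positive definite, return $\hat H=0$. Otherwise put $K_m=K(C_0,\Omega_m)$ and $G_0=C_0+\delta(C_0)I$, and take one approximate Fisher scoring step:
$$
\hat C=C_0+\frac1{M_1}\sum_{m>M_0}G_0\big(K_m\boldsymbol x_m\boldsymbol x_m^\top K_m-K_m\big)G_0 .
$$
Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\hat C$. We return the position of the lowest visible gap,
$$
\hat H=\max\Big\{h<L:\ \lambda_h-\lambda_{h+1}\ge\frac{\operatorname{tr}C_0}{L}\cdot\frac{\sqrt\alpha}{\log L}\Big\}, \tag{5}
$$
with $\max\emptyset=0$.

Write $X=(\hat C-I)/\sqrt\alpha$ and $\tilde T=(C-I)/\sqrt\alpha$. Note that $G=\Delta_LI+\sqrt\alpha\,\tilde T$.

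**Lemma 2** *Fix a good $O$. W.o.p., the first $M_0$ columns are such that the following holds conditionally on them. W.o.p., $X=X_0+Z$, where $X_0$ is deterministic and $Z$ is a sum of independent centered symmetric matrices of norm $O(\sqrt\alpha)$. Moreover, for real symmetric $W$ and $Y$,*
$$
\|X_0-\tilde T\|\le\varepsilon,\qquad
\mathbb E(\operatorname{tr}WZ)^2\le\varepsilon\|W\|_{\rm Fro}^2,\qquad
\|\eta(Y)-g(Y)G\|\le\varepsilon\|Y\|, \tag{6}
$$
*where $\eta(Y)=\mathbb E[ZYZ]$ and $g(Y)=\operatorname{tr}(GY)/(\alpha M_1)$.*

**(Proof)** Put $U=C-C_0$. The summands defining $C_0$ have norm $O(L)$ w.o.p., and their second moments have norm $O(L)$.

Their images under $\mathcal R$ have norm $O(\log^2L)$ w.o.p. Indeed, given the masks, each coordinate of $K\boldsymbol x_m$ is Gaussian with bounded variance. So $\mathbb E_\Omega\|K\boldsymbol x_m\|_\infty^2$ has $L^q$ norm $O(qL^{1/q})$, and we take $q=\log^2L$ and use Lemma 1(b). For the diagonal part we use $\|\mathcal R(W)\|\le\|W\|$.

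After truncation, the matrix Bernstein inequality [25] therefore gives, w.o.p.,
$$
\|U\|\le\sqrt\alpha\,\log^{O(1)}L,\qquad \|\mathcal R(U)\|\le M^{-1/2}\log^{O(1)}L .
$$
Condition on such columns. Then $G_0-G$ and $K_m-K(C,\Omega_m)$ have norm $O(\|U\|)$. Since $K_mC_0K_m=K_m$,
$$
\mathbb E\hat C=C_0+G_0\,\mathbb E[K_mUK_m]\,G_0
=C_0+G\big(\bar KU\bar K+\mathcal R(U)\big)G+O(\|U\|^2).
$$
By Lemma 1(a), this equals $C+O(\varepsilon\sqrt\alpha)$. This proves the first bound in (6) for $X_0=\mathbb EX$.

Given $\Omega_m$, the vector $\boldsymbol\zeta=G_0K_m\boldsymbol x_m$ is centered Gaussian with covariance
$$
\Gamma=G_0K_mG_0+G_0K_mUK_mG_0=GK(C,\Omega_m)G+O(\varepsilon).
$$
The summands of $Z$ are copies of $\Xi/(M_1\sqrt\alpha)$, where $\Xi$ is the centered version of $\boldsymbol\zeta\boldsymbol\zeta^\top-G_0K_mG_0$. Conditioning on $\Omega_m$ gives
$$\mathbb E(\operatorname{tr}W\Xi)^2\lesssim(1+L\|U\|^2)\|W\|_{\rm Fro}^2.$$
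As $\alpha M_1\sim L$, the second bound follows.

The Gaussian fourth moment formula gives $\mathbb E[\Xi Y\Xi]=\mathbb E[\operatorname{tr}(Y\Gamma)\Gamma]+O(\|Y\|)$. By Lemma 1, $\operatorname{tr}(YGKG)$ has standard deviation $O(\sqrt L\|Y\|)$, and $G\bar KG=G+O(L^{-1/4})$. This proves the third bound.

Finally, $\|\Xi\|\lesssim L$ outside an event of probability $e^{-L}$. Truncating there and recentering changes the above moments by exponentially small amounts. ∎

### 3.3 Large-Scale Limiting Behavior of the Spectrum

We first recall two results from random matrix theory. Write $\eta(Y)=\sum_iA_iYA_i$ with real symmetric $A_i$. The *free model* of $Z$ is
$$
Z_{\rm free}=\mathsf l+\mathsf l^*,\qquad \mathsf l=\sum_iA_i\otimes\mathsf l_i,
$$
where the $\mathsf l_i$ are the creation operators on the full Fock space. They satisfy $\mathsf l_i^*\mathsf l_j=\delta_{ij}$, so $\mathsf l^*Y\mathsf l=\eta(Y)$. Let $\mathsf E$ denote the matrix-valued vacuum expectation.

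**Proposition 1** *Let $A_0$ be any deterministic symmetric $L\times L$ matrix. Let $Z$ be a sum of independent centered symmetric matrices of norm at most $R$. Put $\varsigma^2=\|\eta(I)\|$ and $v^2=\sup_{\|W\|_{\rm Fro}=1}\mathbb E|\operatorname{tr}WZ|^2$.*

*(a) ([3, Theorems 2.2 and 2.4], [6]) With probability at least $1-(L+1)e^{-u}$, the Hausdorff distance between the spectra of $A_0+Z$ and $A_0+Z_{\rm free}$ is at most a universal constant times*
$$
\sqrt{v\varsigma}\,\log^{3/4}L+v\sqrt u+R^{1/3}\varsigma^{2/3}u^{2/3}+Ru .
$$

*(b) ([11, 15]) For $x$ outside the spectrum of $A_0+Z_{\rm free}$, the matrix $Y=\mathsf E(x-A_0-Z_{\rm free})^{-1}$ is invertible and satisfies $Y^{-1}=xI-A_0-\eta(Y)$.*

For the matrix $Z$ of Lemma 2, take $u=\log^2L$. The distance in (a) is then at most $\varepsilon$ w.o.p., uniformly in $A_0$. In particular, $\|Z\|\lesssim1$ w.o.p. The next lemma turns this into an exact count, using a Fock space factorization in the spirit of [15].

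**Lemma 3** *Let $Z$ be as in Lemma 2. Let $Y$ and $P\succeq I$ be deterministic invertible symmetric matrices of norm at most $\log^{O(1)}L$, and suppose that*
$$\eta(YPY)\preceq P-I.$$
*Then, w.o.p., $Y^{-1}+\eta(Y)-Z$ has as many negative eigenvalues as $Y$. Its eigenvalues all have modulus at least $1/(8\|Y\|\|P\|^3)$.*

**(Proof)** The operator $\mathsf n=Y\mathsf l$ satisfies $\mathsf n^*P\mathsf n=\eta(YPY)\preceq(1-1/\|P\|)P$. Hence
$$\|P^{1/2}\mathsf nP^{-1/2}\|\le1-\frac1{2\|P\|},$$
and $\|(1-\theta\mathsf n)^{-1}\|\le2\|P\|^{3/2}$ for $\theta\in[0,1]$. Therefore
$$
Y^{-1}+\theta^2\eta(Y)-\theta Z_{\rm free}=(1-\theta\mathsf n)^*\,Y^{-1}(1-\theta\mathsf n)
$$
has an inverse of norm at most $4\|Y\|\|P\|^3$.

Apply Proposition 1(a) at $\theta=0,1/L,\dots,1$, and use Weyl's inequality between these points. W.o.p., all eigenvalues of $Y^{-1}+\theta^2\eta(Y)-\theta Z$ have modulus at least $1/(8\|Y\|\|P\|^3)$ for every $\theta\in[0,1]$. So none changes sign as $\theta$ goes from $0$ to $1$. ∎

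## 4 Analysis of Dimensionality Recovery

In this section, we first bound what any statistic can learn about the weak components. We then prove the perfect recovery condition and its converse.

### 4.1 Bounds Valid for Every Estimator

Fix $y_1\in(0,y^*)$, and consider spectra of the form $T=\operatorname{diag}(T_s,\sqrt\alpha\,S)$.

The strong block $T_s$ is fixed. It has $\lfloor sL\rfloor$ uniformly bounded diagonal entries, each at least $y_1\sqrt\alpha$. We choose them so that their counting measure divided by $L$ tends to the restriction of $\mu$ to $(0,\infty)$.

The weak block is $S=\operatorname{diag}(\tau_i)$, with three groups of indices:

- a set $I_1$ of size $\lfloor\rho_1L\rfloor$, on which $\tau_i=y_1$;
- a set $I_2$ of size $\lfloor\sqrt L\rfloor$, on which $\tau_i\in[0,y_1]$ is arbitrary;
- the remaining set $I_0$, of size $(\rho_0+o(1))L$, on which $\tau_i=0$.

Fix any event defined by the data, and let $F(S)$ be its probability, averaged over $O$. This definition makes sense for all symmetric $S$ with $\|S\|<\alpha^{-1/2}$. The function $F$ is smooth. Because $O$ is Haar distributed, it is also invariant under orthogonal conjugation of $S$. All constants in this subsection are uniform in the event and in $(\tau_i)_{i\in I_2}$.

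Let $\partial_{ij}$ be the derivative in the direction $E_{ij}=\boldsymbol e_i\boldsymbol e_j^\top+\boldsymbol e_j\boldsymbol e_i^\top$. We write $Q[x_1,\dots,x_k]$ for a divided difference, with repeated nodes allowed. The case $k=2$ of the next lemma is familiar from the Hessian of a spectral function [17].

**Lemma 4** *For each diagonal $S$ and each integer $k^*$, there is a real polynomial $Q$ such that*
$$
\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_ki_1}F(S)=2\,Q[\tau_{i_1},\dots,\tau_{i_k}] \tag{7}
$$
*for all $1\le k\le k^*$ and all distinct $i_1,\dots,i_k$. In particular, $\partial F/\partial\tau_i=Q(\tau_i)$.*

**(Proof)** Approximate $F$ by polynomials in $C^{k^*}$ on an invariant compact neighborhood of $S$, and average them over the orthogonal group. The $k^*$-jets at $S$ of invariant polynomials form a finite-dimensional space, which is closed. So some invariant polynomial has the same $k^*$-jet as $F$. We may thus assume that $F=\Phi(p_1,p_2,\dots)$, where $\Phi$ is a polynomial and $p_r=\operatorname{tr}S^r$.

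In a nonempty proper subcollection of the edges in (7), some index has degree one. Conjugation by the sign change of that coordinate fixes $S$ and negates the corresponding derivative. So that derivative of each $p_r$ vanishes at $S$. In the chain rule, only terms with all $k$ derivatives on a single $p_r$ survive.

Now expand $p_r$ as a sum over closed walks of length $r$. A contributing walk goes once around the cycle and spends its other steps on loops. There are $r$ positions and two directions for the first edge. The derivative is therefore $2r\,h_{r-k}(\tau_{i_1},\dots,\tau_{i_k})$, where $h_j$ is the complete homogeneous symmetric polynomial of degree $j$. This is twice the divided difference of $rw^{r-1}$. Hence (7) holds with $Q(w)=\sum_r r\,w^{r-1}\,\partial\Phi/\partial p_r$. ∎

Many cycles share the same right-hand side in (7), and their likelihood derivatives are almost orthogonal. This forces the common value to be small. The argument is a higher-order Cramér–Rao bound in the sense of Bhattacharyya [5]. Cycles also govern the likelihood ratio at bounded rank [4].

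Write $0^{k_0}$ and $y_1^{k_1}$ for nodes repeated $k_0$ and $k_1$ times, and put
$$
b(k_0,k_1)=\binom{k_0+k_1}{k_0}\rho_0^{k_0}\rho_1^{k_1}.
$$
If $\rho_1=0$, all terms involving the node $y_1$ are omitted below.

**Lemma 5** *Fix $\kappa>\Delta^{-2}$ and $a>0$, and take $Q$ from Lemma 4 with $k^*=\lceil a\log L\rceil+1$. For $1\le k=k_0+k_1<k^*$ and $i\in I_2$,*
$$
Q[0^{k_0},y_1^{k_1}]^2\lesssim\frac{\kappa^k}{b(k_0,k_1)},\qquad
Q[0^{k_0},y_1^{k_1},\tau_i]^2\lesssim\frac{L\,\kappa^k}{b(k_0,k_1)} .
$$

**(Proof)** Let $\mathcal C$ be the set of sequences of distinct indices, $k_0$ from $I_0$ and $k_1$ from $I_1$, in any order. For the second bound, append $i$ to each sequence. Let $\ell\in\{k,k+1\}$ be their length. Then
$$
N:=|\mathcal C|=b(k_0,k_1)\big((1+o(1))L\big)^k\ge L^{\ell-O(1)} .
$$
Put $D=\sum_{\mathcal C}\partial_{i_1i_2}\cdots\partial_{i_\ell i_1}$. By (7), $DF(S)$ is $2N$ times the divided difference in question. Fix $\kappa_1\in(\Delta^{-2},\kappa)$. It suffices to show that
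$$
(DF(S))^2\lesssim\ell\,\kappa_1^\ell\,L^\ell N. \tag{8}
$$

*Step 1: reduction to the Fisher information.* Fix $O$, and write matrices in the basis of its columns. Give symmetric matrices the inner product $\langle W,W'\rangle=\frac12\operatorname{tr}WW'$, so that the $E_{ij}$ with $i<j$ are orthonormal.

Let $\Lambda_W$ be the likelihood ratio of the whole data set when $C$ is replaced by $C+W/\sqrt M$. A change $E$ in $S$ corresponds to $W=\sqrt L\,E$. By the Cauchy–Schwarz inequality,
$$
(DF(S))^2\le L^\ell\,\mathbb E_O\,\mathbb E\big[(D\Lambda_W|_{W=0})^2\big].
$$

Consider one column with a given mask and a small perturbation $W$ of its covariance. Its likelihood ratio has the Hermite expansion
$$
\sum_{n\ge0}\frac1{2^nn!}\,(K^{1/2}WK^{1/2})^{\otimes n}\cdot\mathrm{He}_{2n},
$$
where $\mathrm{He}_{2n}$ is the Hermite tensor of the whitened observation. Terms of different degree are orthogonal. Averaged over the mask, the term $n=1$ has covariance kernel $\langle W,\mathcal JW'\rangle$, where
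$$
\mathcal J(W)=\mathbb E[KWK]=\bar KW\bar K+\mathcal R(W).
$$
Put $x=\operatorname{tr}WW'$. Since $(2n)!\le4^n(n!)^2$ and $\|K\|\le1$, the kernel of the $n$-th term is at most $x^n$ in the order of positive semidefinite kernels.

Products of positive semidefinite kernels preserve this order. Hence $\mathbb E[\Lambda_W\Lambda_{W'}]$ is dominated, degree by degree, by
$$
\exp\Big(\langle W,\mathcal JW'\rangle+\frac{x^2}{M-x}\Big).
$$
Evaluation at $x=\sqrt M$ shows that the coefficient of $x^j$ in $\exp(x^2/(M-x))$ is at most $e^2M^{-j/2}$. For $j\le\ell$, this is at most $e^2(\ell/\sqrt M)^j/j!$. So the part of degree $\ell$ is dominated by $e^2\langle W,\mathcal J'W'\rangle^\ell/\ell!$, where $\mathcal J'=\mathcal J+2\ell M^{-1/2}I$. Applying $D$ in both arguments gives
$$
\mathbb E\big[(D\Lambda_W|_{W=0})^2\big]\le e^2\langle\psi,\mathcal J'^{\otimes\ell}\psi\rangle,
$$
where
$$
\psi_0=\sum_{\mathcal C}E_{i_1i_2}\otimes\dots\otimes E_{i_\ell i_1},\qquad
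\psi=\frac1{\sqrt{\ell!}}\sum_\pi\pi\psi_0,
$$
and $\pi$ runs over the permutations of the $\ell$ tensor slots. A cycle is represented by at most $2\ell$ sequences, so $\|\psi\|^2\le2\ell N$. The same bound holds for $\ell=1,2$ by direct inspection.

We always have $\|\mathcal J'\|\le2$, and $(2/\kappa_1)^\ell\le L^{O(1)}$. So the $O$ that are not good contribute negligibly to (8).

For good $O$, we have $\|\bar K\|\le\Delta^{-1}+o(1)$. Also $\|\mathcal R\|\le1$, and by Lemma 1(b) only $O(L)$ eigenvalues of $\mathcal R$ exceed any fixed positive number. Therefore
$$
\mathcal J'\preceq\kappa_1I+\Pi
$$
for an orthogonal projection $\Pi$ of rank $O(L)$.

*Step 2: cycles rarely use the exceptional directions.* Let $\Pi_J$ denote $\Pi$ applied in each slot of a set $J$. Let $\mathcal N=\sum_n\Pi_{\{n\}}$ and $c=1+1/\kappa_1$. Fix an even integer $j$, to be chosen below. The eigenvalues of $\mathcal N$ lie in $\{0,\dots,\ell\}$, so
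$$
\mathcal J'^{\otimes\ell}\preceq\kappa_1^\ell c^{\mathcal N}\preceq\kappa_1^\ell\Big(c^j+c^\ell\binom{\mathcal N}{j}\Big). \tag{9}
$$
If $\ell\le j+2$, the first inequality already gives (8). For $\ell>j+2$, we claim that
$$
\Big\langle\psi,\binom{\mathcal N}{j}\psi\Big\rangle=\binom\ell j\|\Pi_{\{1,\dots,j\}}\psi\|^2\lesssim\ell^{3j}L^{\ell-j/2}. \tag{10}
$$

Split the sum over $\pi$ into at most $\ell^j$ parts, according to which slots are sent to $1,\dots,j$. Up to a relabeling of slots, each part of $\Pi_{\{1,\dots,j\}}\psi$ has the form $(\ell!)^{-1/2}\sum_{\pi'}\pi'\Pi_J\psi_0$, where $|J|=j$ and $\pi'$ permutes the slots outside $J$.

Expand $\Pi_J\psi_0$ according to the ordered list of edges outside $J$. These edges form at most $j$ vertex-disjoint paths. A given set of edges therefore arises from at most $j!\,2^j$ lists. Lists with different edge sets remain orthogonal after permutation. So each part has squared norm at most $j!\,2^j\|\Pi_J\psi_0\|^2$.

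Choose $J'\subset J$ consisting of $j/2$ slots, no two of them cyclically adjacent. Every vertex of a cycle then lies on an edge outside $J'$. Thus the ordered list of those edges determines the sequence up to $2^{j/2}$ orientations. The edges in $J'$ are vertex-disjoint, and so
$$
\|\Pi_J\psi_0\|^2\le\|\Pi_{J'}\psi_0\|^2
\le2^{j/2}\sum_{\mathcal C}\prod_{n\in J'}\|\Pi E_{i_ni_{n+1}}\|^2
\le2^{j/2}L^{\ell-j}(2\operatorname{rank}\Pi)^{j/2}.
$$
The right-hand side is $O(L^{\ell-j/2})$, which proves (10).

The exponents in $c^\ell\le L^{O(1)}$ and $N\ge L^{\ell-O(1)}$ do not depend on $j$. For a sufficiently large fixed $j$, (9) and (10) therefore give $\langle\psi,\mathcal J'^{\otimes\ell}\psi\rangle\lesssim\ell\kappa_1^\ell N$. This proves (8). ∎

**Theorem 1** *For the spectra of this subsection, with $y_1<y^*$, there is a fixed bounded convex open set $\mathcal D\subset\mathbb C$ containing $[0,y_1]$ with the following property. For all large $L$, every event and every $(\tau_i)_{i\in I_2}$, there is a holomorphic function $q$ on $\mathcal D$, real on the real axis, such that*
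$$
\sup_{\mathcal D}|q|\lesssim1,\qquad
\Big|\frac{\partial F}{\partial\tau_i}-q(\tau_i)\Big|\le L^{-2}\quad\text{for all } i\in I_2.
$$

**(Proof)** Define
$$
\pi_0(z)=\frac{\rho_0(z-y_1)^2}{\rho_0(z-y_1)^2+\rho_1z^2},\qquad
\pi_1=1-\pi_0,\qquad
\phi_0=z\pi_0,\qquad
\phi_1=(z-y_1)\pi_1,
$$
with $\pi_0\equiv1$ if $\rho_1=0$. For real $z\in(0,y_1)$, (3) gives
$$
\frac{|\phi_0|^2}{\rho_0}+\frac{|\phi_1|^2}{\rho_1}
=\Big(\frac{\rho_0}{z^2}+\frac{\rho_1}{(z-y_1)^2}\Big)^{-1}\le\Delta^2\Big(\frac{y_1}{y^*}\Big)^2 .
$$
By continuity, we can choose $\kappa>\Delta^{-2}$, $\theta<1$ and $\mathcal D$ so that $\pi_0$ is bounded and holomorphic on $\mathcal D$, and
$$
\kappa\Big(\frac{|\phi_0|^2}{\rho_0}+\frac{|\phi_1|^2}{\rho_1}\Big)\le\theta^2\quad\text{on }\mathcal D. \tag{11}
$$

For any list $\boldsymbol w$ of nodes and any new node $w'$, Newton's identity reads
$$
Q[\boldsymbol w,z]=Q[\boldsymbol w,w']+(z-w')\,Q[\boldsymbol w,w',z].
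$$
Average it over $w'\in\{0,y_1\}$ with the weights $\pi_0(z),\pi_1(z)$, and iterate $n=\lceil a\log L\rceil$ times. We obtain $Q=q+r$, where
$$
q=\sum_{k_0+k_1<n}\binom{k_0+k_1}{k_0}\phi_0^{k_0}\phi_1^{k_1}\Big(\pi_0Q[0^{k_0+1},y_1^{k_1}]+\pi_1Q[0^{k_0},y_1^{k_1+1}]\Big),
$$
$$
r(z)=\sum_{k_0+k_1=n}\binom n{k_0}\phi_0^{k_0}\phi_1^{k_1}\,Q[0^{k_0},y_1^{k_1},z].
$$
By Lemma 5, a term of $q$ with $k_0+k_1=k$ is at most a constant times
$$
\Big[\kappa^k\binom k{k_0}\Big(\frac{|\phi_0|^2}{\rho_0}\Big)^{k_0}\Big(\frac{|\phi_1|^2}{\rho_1}\Big)^{k_1}\Big]^{1/2}.
$$
By (11) and the binomial theorem, this is at most $\theta^k$. Hence $|q|\lesssim\sum_k(k+1)\theta^k\lesssim1$.

In the same way, $|r(\tau_i)|\lesssim(n+1)\sqrt L\,\theta^n$, which is at most $L^{-2}$ if $a$ is large enough. Since $\partial F/\partial\tau_i=Q(\tau_i)$, the theorem follows. ∎

### 4.2 Perfect Recovery Condition

We can now prove the main result.

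**Theorem 2** *Consider the Gaussian model of Section 2.1, with Haar distributed principal axes and fixed $p\in(0,1]$, in the limit (1). Let $y^*$ be given by (2).*

*(a) If $y>y^*$, then $\mathbb P(\hat H=H^*)\to1$ for every sequence in $\mathcal T(\mu,\xi,y)$. Here $\hat H$ is the estimator (5), which uses none of $\sigma^2,\mu,\xi,y$.*

*(b) If $y<y^*$, there is $\beta>0$ with the following property. For any estimator $\tilde H$, even one that knows $\sigma^2,\mu,\xi,y$, some sequence in $\mathcal T(\mu,\xi,y)$ satisfies*
$$
\mathbb P\big(|\tilde H-H^*|\le L^\beta\big)\to0 .
$$

**(Proof of (a))** Fix a good $O$ and first $M_0$ columns as in Lemma 2. Then $\frac12\le\operatorname{tr}C_0/L\lesssim1$. We show that $X$ has a gap of order one at index $H^*$ when $H^*>0$, and no gap of size $1/(2\log L)$ at a larger index.

*The gap at $H^*$.* By (3), there is $w\in(0,y)$ such that
$$\Delta^2\Big(\frac{\rho_0}{w^2}+\frac{\rho_1}{(y-w)^2}\Big)<1.$$
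The eigenvalues of $\tilde T$ lie in $\{0\}\cup[y,\infty)$, so $g_0=g((wI-\tilde T)^{-1})$ is bounded. Put
$$
Y=\big(wI-(1+g_0\sqrt\alpha)\tilde T\big)^{-1},\qquad x=w+g_0\Delta_L .
$$
Then $\|Y\|\lesssim1$, $g(Y)=g_0+O(\sqrt\alpha)$, and $Y$ has exactly $H^*$ negative eigenvalues. By (6),
$$
Y^{-1}+\eta(Y)=xI-X_0+O(\varepsilon),\qquad \eta(YGY)=g(YGY)\,G+O(\varepsilon),
$$
where
$$
g(YGY)=\frac{1+o(1)}{L}\sum_l\frac{(\Delta_L+t_l)^2}{\big(w-(1+g_0\sqrt\alpha)\,t_l/\sqrt\alpha\big)^2}.
$$
Fix $u>0$. The terms with $t_l>u$ contribute $O(\alpha)$. The number of indices with $0<t_l\le u$ is at most $(\xi-\mu((u,\infty))+o(1))L$. Letting $u\downarrow0$ gives
$$
\limsup g(YGY)\le\Delta^2\Big(\frac{\rho_0}{w^2}+\frac{\rho_1}{(y-w)^2}\Big)<1 .
$$
So Lemma 3 applies with $P$ a large constant multiple of $G$. W.o.p., exactly $H^*$ eigenvalues of $X$ exceed $x$, and none lies within a fixed positive distance of $x$.

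*No lower gap.* By Weyl's inequality, w.o.p. the eigenvalues of $X$ with index above $H^*$ lie in a fixed bounded interval. Cover it by a grid of mesh $1/L$. Consider any grid point $x$ at distance at least $1/(6\log L)$ from the spectrum of $X_0+Z_{\rm free}$, and put
$$
Y=\mathsf E(x-X_0-Z_{\rm free})^{-1},\qquad W=\mathsf E(x-X_0-Z_{\rm free})^{-2},\qquad P=I+\eta(W).
$$
Then $\|Y\|\le6\log L$ and $\|P\|\lesssim\log^2L$. Differentiating Proposition 1(b) in $x$ gives $W=YPY$, and so $\eta(YPY)=P-I$. By Lemma 3, w.o.p. and simultaneously for all such grid points, the number of eigenvalues of $X$ above $x$ equals the number of negative eigenvalues of $Y$.

By Proposition 1(b) and (6),
$$
Y^{-1}=\big(x-g(Y)\Delta_L\big)I-\big(1+g(Y)\sqrt\alpha\big)\tilde T+O(\varepsilon).
$$
The eigenvalues of $Y^{-1}$ have modulus at least $1/(6\log L)$, so the error term does not affect their signs. Also $1+g(Y)\sqrt\alpha>0$. The number of negative eigenvalues is therefore $L$ if $x<g(Y)\Delta_L$, and at most $H^*$ otherwise.

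Suppose that $X$ had a gap of size $1/(2\log L)$ at an index $h$ with $H^*<h<L$. By Proposition 1(a), the grid point nearest its midpoint would be one of those just considered. Exactly $h$ eigenvalues would lie above it, which is a contradiction. Hence $\hat H=H^*$. ∎

**(Proof of (b))** Fix $y_1\in(y,y^*)$ and a nondegenerate closed interval $\mathcal I\subset(y,y_1)$. We use the spectra of Section 4.1. We will raise one $\tau_i$ from $0$ to $y$, and cancel the effect by moving other values near $\mathcal I$. The duality step is in the spirit of [22].

*Canceling weights.* By the two-constants theorem [23], there is $\vartheta\in(0,1)$ such that every bounded holomorphic $q$ on $\mathcal D$ satisfies
$$
\sup_{[0,y_1]}|q|\le\Big(\sup_{\mathcal I}|q|\Big)^{\vartheta}\Big(\sup_{\mathcal D}|q|\Big)^{1-\vartheta}.
$$
Put $\gamma=(1-\vartheta)/\vartheta$. For any $\lambda\ge1$, the right-hand side is at most $\lambda^\gamma\sup_{\mathcal I}|q|+\lambda^{-1}\sup_{\mathcal D}|q|$.

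Let $x_1,\dots,x_n$ be an equally spaced grid in $\mathcal I$, with $n=\lceil\lambda^{2\gamma+1}\rceil$. By Cauchy's estimate, $q$ has Lipschitz constant $O(\sup_{\mathcal D}|q|)$ on $[0,y_1]$. Thus, for $\tau\in[0,y]$,
$$
|q(\tau)|\le\lambda^\gamma\max_\nu|q(x_\nu)|+O(\lambda^{-1})\sup_{\mathcal D}|q| .
$$
By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals, each dominated by one of them. Apply this to the real space of those $q$ that are real on the real axis. We obtain real weights $m_\nu(\tau)$, independent of $q$, such that
$$
\sum_\nu|m_\nu(\tau)|\le\lambda^\gamma,\qquad
\Big|q(\tau)-\sum_\nu m_\nu(\tau)q(x_\nu)\Big|\lesssim\lambda^{-1}\sup_{\mathcal D}|q| . \tag{12}
$$
Rounding $\tau$ to a grid of mesh $1/\lambda$ makes the weights piecewise constant and preserves (12).

*Adding one component.* Use $n^2+1$ indices of $I_2$. Place $n$ values at each $x_\nu$, and one value $\tau$ at $0$. Raise $\tau$ to $y$ at unit speed. Meanwhile, move each value that started at $x_\nu$ with velocity $-m_\nu(\tau)/n$. These values move by $O(\lambda^{-\gamma-1})$, so they stay in $(y,y_1)$ when $\lambda$ is large.

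At each point of this path, Theorem 1 supplies a function $q$. Together with (12), it gives
$$
\Big|\frac{dF}{d\tau}\Big|\lesssim\lambda^{-1}+\lambda^\gamma\lambda^{-\gamma-1}+\lambda^\gamma L^{-2}.
$$
The path does not depend on the event defining $F$. Integrating therefore bounds the total variation distance between the laws of the data at its two endpoints.

*Adding many components.* Take $\lambda=L^{3\beta}$, and repeat the operation $J=\lceil L^{2\beta}\rceil$ times on disjoint groups of indices. All groups start in the initial positions just described, and unused indices stay at zero. For small $\beta$, we have $J(n^2+1)\le|I_2|$ and $\lambda^\gamma L^{-2}\le\lambda^{-1}$.

We obtain spectra of ranks $H_0,H_0+1,\dots,H_0+J$. Their data laws $\mathbb P_0,\dots,\mathbb P_J$ are all within total variation distance $O(L^{-\beta})$ of $\mathbb P_0$. Choosing any one of these spectra for each $L$ gives a sequence in $\mathcal T(\mu,\xi,y)$. For any estimator,
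$$
\frac1{J+1}\sum_{j=0}^J\mathbb P_j\big(|\tilde H-H_0-j|\le L^\beta\big)\le\frac{2L^\beta+1}{J+1}+O(L^{-\beta})\to0 .
$$
Choosing the worst $j$ for each $L$ completes the proof. ∎

When the strong components are unknown, the relevant quantity is the largest threshold over $\mu$.

**Corollary 1** *Fix $p\in(0,1]$ and $\xi\in[0,1)$. The supremum of $y^*$ over compactly supported $\mu$ with $\mu((0,\infty))\le\xi$ is*
$$
\bar y=\max_{0\le s\le\xi}\ \frac{1-s}{p-s}\big((1-\xi)^{1/3}+(\xi-s)^{1/3}\big)^{3/2}\qquad\text{if }\xi<p, \tag{13}
$$
*and $\bar y=\infty$ if $\xi\ge p$. In the setting of Theorem 2, conclusion (a) holds for every such $\mu$ when $y>\bar y$, and conclusion (b) holds for some such $\mu$ when $y<\bar y$.*

**(Proof)** By (2), $p\le s+(1-s)/\Delta$. So $\Delta\le(1-s)/(p-s)$ when $s<p$. Now let $\mu$ put mass $1-s$ at $0$ and mass $s$ at $t$, and let $t\to\infty$. Equation (2) shows that $\Delta$ tends to this bound if $s<p$, and to infinity if $s\ge p$. ∎

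## 5 Discussion

We comment on computation and on the meaning of the two factors in the threshold.

### 5.1 Implementation

The estimator (5) needs one scalar root, one matrix inverse per sample, and two eigendecompositions. Apart from the scalar root, this takes $O(ML^3)$ arithmetic operations. It involves no non-convex search and no separate estimate of the noise variance.

The vector $G_0K_m\boldsymbol x_m$ is the sum of $C_0K_m\boldsymbol x_m$ and $\delta(C_0)K_m\boldsymbol x_m$. The first term is the posterior mean imputation that the EM algorithm already computes. The second compensates for its shrinkage.

### 5.2 Origin of the Threshold

By Lemma 1, the vector $GK\boldsymbol x$ has covariance close to $BB^\top+\Delta I$. In this sense, missing entries raise the noise variance from $1$ to $\Delta$.

The zero-filled vector $\boldsymbol x/p$ has covariance $C+\frac{1-p}{p}\operatorname{diag}C$. Under Haar distributed axes, this corresponds to the noise level
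$$1+\frac{1-p}{p}\int(1+t)\,d\mu(t).$$
By Jensen's inequality applied to (2), this level exceeds $\Delta$ whenever $p<1$ and $s>0$. For $0<s<p$, it grows without bound as the strong components grow, whereas $\Delta$ stays bounded.

Strong and weak components obstruct recovery in different ways. Strong components use up observations and increase $\Delta$. Weak components crowd the edge of the noise spectrum and increase the second factor of $y^*$. For example, take $p=0.4$ and $\xi=0.3$. The expression maximized in (13) has the following approximate values:

| Spectrum | $s$ | Threshold |
|---|---|---|
| All components weak | $0$ | $4.86$ |
| A mixture | $0.285$ | $7.51$ |
| Almost all very strong | $0.3$ | $5.86$ |

Here a mixture is harder than either extreme.

## 6 Conclusion

We determined the sharp threshold for perfect dimensionality recovery in Gaussian probabilistic PCA with entries missing uniformly at random. The result holds for uniformly random principal axes, bounded spectra and every relative dimensionality below one, in the many-sample limit (1). A closed-form estimator attains the threshold without knowing the noise variance, and below it every estimator has a polynomially large worst-case error.

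Two questions remain open here. We have not found the threshold for incomplete data when $L/M$ is fixed, which is the scaling of [19]. We have also not determined how close VB-PCA comes to the limit given by Theorem 2.
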